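\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\step}[1]{\par\noindent\textbf{Step #1.}}

\begin{document}

\title{Inexact Cubic Regularization with Corrected Steps on Riemannian Manifolds and Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual complexity bounds for cubic regularization grow polynomially with the Lipschitz constant of the Hessian. We show that this constant can be replaced by a bound $L$ on the third derivative along flat directions only. In other directions the third derivative may grow with the Hessian and the gradient, at a rate controlled by a second constant $M$. This admits curved valleys of arbitrary steepness. A Riemannian cubic regularization algorithm with a recursive corrector, which uses inexact gradients and Hessians and knows neither constant, reaches approximate second-order optimality in $\OO(\sqrt L\eps_g^{-3/2}+L^2\eps_H^{-3}+M\eps_g^{-1}+M^2\eps_H^{-1})$ iterations. The size of the Hessian enters the number of evaluations only through a quasi-polylogarithmic factor. The terms in $\eps_g$ are optimal up to that factor, while uncorrected cubic regularization provably depends polynomially on the size of the Hessian. For nearly solvable joint diagonalization, $L$ is proportional to the noise in the data.
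\end{abstract}

\noindent\textbf{Keywords:} Riemannian manifolds; inexact cubic regularization; generalized smoothness; iteration complexity; joint diagonalization

\section{Introduction}

Let $\M$ be a Riemannian manifold. This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\M}f(x)=\frac1n\sum_{i=1}^nf_i(x)
\end{equation}
when only estimates of the gradient and the Hessian of $f$ are available, for instance by sub-sampling. A standard tool is cubic regularization \cite{NP,CGT}, whose inexact Euclidean versions were analyzed in \cite{Xu,Yao}. Following the inexact Riemannian trust-region method of \cite{KM}, Li and Wang \cite{LW} studied inexact adaptive cubic regularization on manifolds. Their main theorem gives termination within $\OO(\max\{\eps_g^{-2},\eps_H^{-3}\})$ iterations. It assumes a cubic Taylor bound with constant $L_H$, Hessian estimates bounded by $K_H$, and errors $\delta_H=\OO(\min\{\eps_g,\eps_H\})$ and $\delta_g=\OO(\delta_H^2)$. The hidden constant is polynomial in $L_H$ and $K_H$.

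Better bounds are known when the sub-problems are solved accurately; see \cite{ZZ,ABBC} for exact and \cite{DM} for sub-sampled derivatives on manifolds. With the best choice of parameters, the benchmark is
\begin{equation}\label{old}
\OO\big(\sqrt{L_H}\,\eps_g^{-3/2}+L_H^2\,\eps_H^{-3}\big).
\end{equation}
Its first term is optimal among dimension-free bounds for functions with $L_H$-Lipschitz Hessian \cite{CDHS}. Recent work trades Hessian accuracy against gradient evaluations \cite{ABSZ}, or uses higher derivatives on manifolds \cite{GL}. Those bounds are also polynomial in a Lipschitz constant taken over all directions.

Such constants are large for ill-conditioned problems. For the Rosenbrock function
\begin{equation}\label{rosen}
f_\beta(a,b)=\tfrac12(a-1)^2+\tfrac\beta2(b-a^2)^2,
\end{equation}
$L_H$ is of order $\beta$, although the valley floor and the values of $f_\beta$ on it do not depend on $\beta$. Two well-known relaxations do not help. Quasi-self-concordance \cite{Bach,Doikov} is a condition on convex functions. The condition $\|\nabla^3f\|\le L_0+L_1\|\nabla f\|$, studied in \cite{Xie,GJT}, forces $L_0+L_1$ to be of order $\beta$ at the origin.

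We assume instead that, for unit tangent vectors $u$,
\begin{equation}\label{S}
|\nabla^3f(x)[u]^3|\le L+M\big(\|\Hess f(x)[u]\|+\mu(\Hess f(x))\big)+M^2\|\grad f(x)\|,
\end{equation}
where $\mu(A):=\max\{0,-\lambda_{\min}(A)\}$. Thus $L$ has to control only nearly flat directions at nearly second-order critical points. Each of the smoothness conditions on the third derivative mentioned above implies \eqref{S}, and \eqref{rosen} satisfies it with $L=0$ and $M=6$ for every $\beta$. We know of no earlier complexity result under \eqref{S}. Our main result, Theorem \ref{main}, gives
\[
\OO\big(\sqrt L\,\eps_g^{-3/2}+L^2\eps_H^{-3}+M\eps_g^{-1}+M^2\eps_H^{-1}\big)
\]
iterations in any dimension. Each iteration uses $\exp(\OO((\log\log(MK_H/\eps))^2))$ inexact evaluations, where $\eps:=\min\{\eps_g,\eps_H^2\}$. This goes beyond \cite{LW} and \eqref{old} in three respects.
\begin{itemize}
\item If $MK_H$ is at most a fixed power of $1/\eps$, then $\OO(1)$ evaluations per iteration suffice, and \eqref{old} holds with $L$ in place of $L_H$, up to lower-order terms (Corollary \ref{cor1}).
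\item If the third derivative vanishes on flat directions at a H\"older rate, both exponents of \eqref{old} decrease, down to $1$ (Corollary \ref{cor2}).
\item No analysis of the uncorrected algorithm can give such a bound, since that algorithm needs $\Omega(\beta^{1/4})$ iterations on \eqref{rosen} (Proposition \ref{slow}).
\end{itemize}
In exchange, we solve the cubic sub-problems and some linear systems exactly, whereas \cite{LW} needs only Cauchy and eigenpoint decrease. We also take $f\in C^3$, measure Hessian errors in operator norm, and use derivatives of the retraction. The absolute constants are large and have not been optimized.

Section 2 introduces condition \eqref{S} and shows that it survives changes of variables. Section 3 contains the algorithm, its complexity and a lower bound. Section 4 treats \eqref{rosen} and joint diagonalization.

\section{Notation and Preliminaries}

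We follow the terminology of \cite{AMS}. The manifold $\M$ is complete and finite-dimensional, and $f$ is of class $C^3$ with $f_{\min}:=\inf f>-\infty$. The symbol $\nabla^3f(x)[u]^3$ denotes the third derivative of $f$ along the geodesic through $x$ with velocity $u$. A retraction is a smooth map $R:T\M\to\M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $DR_x(0)=I$. It need not be of second order.

\begin{definition}[$(\eps_g,\eps_H)$-optimality]
A point $x$ is $(\eps_g,\eps_H)$-optimal for \eqref{P} if $\|\grad f(x)\|\le\eps_g$ and $\mu(\Hess f(x))\le\eps_H$.
\end{definition}

\begin{definition}[regular functions and bounded maps]
The function $f$ is \emph{$(L,M)$-regular} at $x$ if \eqref{S} holds for all unit $u\in T_x\M$. A smooth map $\phi$ between Riemannian manifolds of equal dimension is \emph{$M$-bounded} at $y$ if, for every unit-speed geodesic $\gamma$ with $\gamma(0)=y$, the curve $c=\phi\circ\gamma$ satisfies
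\[
\tfrac12\le\|c'(0)\|\le2,\qquad\|c''(0)\|\le M,\qquad\|c'''(0)\|\le M^2,
\]
where the derivatives are covariant.
\end{definition}

Both properties persist when $M$ is increased. Put $h=f\circ\phi$, $J=D\phi(y)$ and $u=\gamma'(0)$, and let $\Gamma$ be the symmetric bilinear map with $\Gamma(u,u)=c''(0)$. With the derivatives of $f$ taken at $\phi(y)$, the chain rule gives
\begin{gather}
\grad h=J^*\grad f,\qquad\Hess h=J^*(\Hess f)J+\langle\grad f,\Gamma(\cdot,\cdot)\rangle,\label{chain}\\
\nabla^3h[u]^3=\nabla^3f[Ju]^3+3\langle\Hess f[Ju],c''(0)\rangle+\langle\grad f,c'''(0)\rangle.\label{chain3}
\end{gather}
If $\phi$ is $M$-bounded at $y$, then $\|J\|,\|J^{-1}\|\le2$, and $\|\Gamma\|\le M$ by polarization.

\begin{lemma}\label{change}
If $\phi$ is $M$-bounded at $y$ and $f$ is $(L,M)$-regular at $\phi(y)$, then $f\circ\phi$ is $(8L,32M)$-regular at $y$.
\end{lemma}
\begin{proof}
Write $b=\|\grad f\|$, $H=\Hess f$ and $A=\Hess h$. By \eqref{chain},
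\[
b\le2\|\grad h\|,\qquad\|HJu\|\le2\|Au\|+2Mb,\qquad\mu(H)\le4\mu(A)+4Mb.
\]
Hence \eqref{S} and \eqref{chain3} yield
\begin{align*}
|\nabla^3h[u]^3|&\le8L+8M\mu(H)+7M\|HJu\|+9M^2b\\
&\le8L+32M\mu(A)+14M\|Au\|+110M^2\|\grad h\|.\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem1}
(i) The Taylor assumption of \cite{LW} bounds the second-order remainder of $f\circ R_x$ at $\eta$ by $\frac12L_H\|\eta\|^3$. Suppose that it holds for all $\eta$, rather than only for the steps taken, and that $R_x$ is $M$-bounded at $0$. Then $f$ is $(3L_H,3M)$-regular at $x$, by \eqref{chain3}.

(ii) By Lemma \ref{change}, any quadratic function of $M$-bounded curvilinear coordinates is $(0,32M)$-regular, whatever its eigenvalues. Adding to an $(L,M)$-regular function a term whose first three derivatives are bounded by $b$ gives an $(L+(1+M)^2b,M)$-regular function.

(iii) Let $\M$ be compact. Let $L_*$ be the maximum of $|\nabla^3f(x)[u]^3|$ over exact second-order critical points $x$ and unit $u\in\ker\Hess f(x)$, with $L_*=0$ if there is no such pair. By compactness, every $L>L_*$ satisfies \eqref{S} with some $M$. Local minimizers contribute nothing to $L_*$, so it is determined by degenerate saddle points alone.
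\end{remark}

\section{Inexact Riemannian cubic regularization algorithm with corrected steps}

An \emph{oracle call} at $x$ returns an estimate $G$ of $\grad f(x)$ and a symmetric estimate $H$ of $\Hess f(x)$. As in \cite{CB}, all inner steps of iteration $k$ are taken in the tangent space $T_{x_k}\M$. For $y$ in this space, let $\hat G(y)$ and $\hat H(y)$ be obtained by inserting the estimates at $R_{x_k}(y)$ into \eqref{chain}, with $\phi=R_{x_k}$. The estimates at $x_k$ are denoted by $G_k,H_k$. Thus $\hat G(0)=G_k$, and we put $B_k:=\hat H(0)$, which equals $H_k$ for a second-order retraction. Throughout, $c_0:=10^{-3}$.

Given a step $s$ from $y$, the following recursive procedure seeks a point near $y+s$ whose gradient agrees with the linear prediction. Every point is passed on together with its estimates, and $\dagger$ denotes the pseudo-inverse.

\begin{algorithm}[Corrector $\mathcal C(y,s,\nu,a)$]\label{corr}\mbox{}
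\step{C1} Set $p:=y+s$ and $q:=\hat G(y)+\hat H(y)s$. If $\nu\ge\|B_k\|$, call the oracle at $R_{x_k}(p)$ and return $p$.
\step{C2} Compute $y':=\mathcal C\big(y,s,\frac{\nu}{4\sqrt a},a\big)$.
\step{C3} Set $s':=(\hat H(y')+\nu I)^\dagger\big(\nu(p-y')+q-\hat G(y')\big)$.
\step{C4} Return $\mathcal C\big(y',s',\frac\nu{4a},a^{3/2}\big)$.
\end{algorithm}

\begin{algorithm}[Inexact Riemannian cubic regularization with corrected steps]\label{alg}\mbox{}
\step{0} Choose $\eps_g,\eps_H\in(0,1)$, $\alpha\in(0,10^{-4}]$ and $x_0\in\M$. Obtain $G_0,H_0$, and set $r_0:=\alpha$ and $k:=0$.
\step{1} Stop with output $x_k$ if $\|G_k\|\le\eps_g$ and $\mu(H_k)\le\eps_H$.
\step{2} Set $\lambda_k:=\max\{\|G_k\|/r_k,\mu(B_k)\}$ and $\sigma_k:=\lambda_k/r_k$. Compute
\[
\eta_k\in\operatorname*{arg\,min}_{\eta\in T_{x_k}\M}\ \langle G_k,\eta\rangle+\tfrac12\langle B_k\eta,\eta\rangle+\tfrac13\sigma_k\|\eta\|^3.
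\]
\step{3} Compute $z_k:=\mathcal C(0,\eta_k,c_0\lambda_k/\alpha,\alpha)$. Let $G^+,H^+$ be the estimates already obtained at $x^+:=R_{x_k}(z_k)$.
\step{4} The iteration is \emph{successful} if
\begin{equation}\label{test}
f(x^+)+\tfrac15r_k\|G^+\|\le f(x_k)+\tfrac1{10}r_k\|G_k\|-\tfrac1{20}\lambda_kr_k^2.
\end{equation}
In that case set $(x_{k+1},G_{k+1},H_{k+1}):=(x^+,G^+,H^+)$ and $r_{k+1}:=\min\{2r_k,1\}$. Otherwise keep $(x_k,G_k,H_k)$ and set $r_{k+1}:=r_k/2$.
\step{5} Increase $k$ by one and return to Step 1.
\end{algorithm}

\begin{remark}
Returning to the floor of a valley after a tangential step is an old idea. It appears in the ravine method \cite{GT,DDJ}, second-order corrections \cite{Fl}, geodesic acceleration \cite{TS} and continuation methods \cite{AG}. Step C3 is a Newton step for a proximal equation in the sense of Moreau \cite{Mo}. Regularization tied to the gradient norm is used in \cite{Mi,Doikov}, and a trapezoidal estimate like Lemma \ref{key}(iii) is used for Lipschitz Hessians in \cite{MT}. The additions here are Lemma \ref{key} and the recursion over $\nu$. They require neither a description of the valley nor a gap in the spectrum of the Hessian.
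\end{remark}

By Step 4, the quantity $\Phi_k:=f(x_k)+\frac1{10}r_k\|G_k\|$ never increases, and it drops by at least $\lambda_kr_k^2/20$ at a successful iteration. Set
\[
\Delta:=f(x_0)-f_{\min}+\alpha\|G_0\|,\qquad\mathcal L:=\{x:f(x)\le f_{\min}+\Delta\}.
\]
All iterates lie in $\mathcal L$. The following assumptions are in force from now on, with constants $L\ge0$ and $M,K_H\ge1$.

\smallskip
\noindent\textbf{(A1)} $f$ is $(L,M)$-regular at every point within distance $2/M$ of $\mathcal L$.

\noindent\textbf{(A2)} $\|H_k\|\le K_H$ for all $k$.

\noindent\textbf{(A3)} Every oracle call satisfies $\|G-\grad f(x)\|\le\delta_g$ and $\|H-\Hess f(x)\|\le\delta_H$.

\noindent\textbf{(A4)} For $x\in\mathcal L$, the map $R_x$ is $M$-bounded at every $y$ with $\|y\|\le1/M$.

\begin{remark}
(i) Assumption (A4) holds for $R_x(y)=x+y$ in Euclidean space. On a compact manifold it holds for every retraction, once $M$ exceeds a constant independent of $f$.

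(ii) Fresh uniform samples of sizes proportional to $\delta_g^{-2}$ and $\delta_H^{-2}$, up to logarithms, give (A3) with high probability; see \cite{Xu,KM}. These sizes still depend on bounds for the derivatives of the $f_i$. Our results count oracle calls, not samples.
\end{remark}

Recall that $\eps=\min\{\eps_g,\eps_H^2\}$. With the convention $1/0=\infty$, define
\begin{gather*}
r_*:=10^{-9}\min\Big\{\sqrt{\frac{\eps_g}L},\frac{\eps_H}L,\frac\alpha M\Big\},\qquad\tau:=\min\{\eps_gr_*,\eps_Hr_*^2\},\\
\ell:=\Big\lceil\frac{4\log(3MK_H/\eps)}{\log(1/\alpha)}\Big\rceil,\qquad j:=1+\lceil\log_{3/2}\ell\rceil,\qquad Q:=(\ell+1)^j.
\end{gather*}
Note that $4^j\le16\ell^4$. The accuracy we shall require is
\begin{equation}\label{acc}
r_*\delta_g+r_*^2\delta_H\le10^{-9}\ell^{-4}\tau.
\end{equation}
By \eqref{chain}, $\|B_k-H_k\|\le M\|G_k\|\le Mr_k\lambda_k$, so $\mu(H_k)\le(1+Mr_k)\lambda_k$. Therefore, if the algorithm does not stop at iteration $k$,
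\begin{equation}\label{lam}
\lambda_k\ge\min\Big\{\frac{\eps_g}{r_k},\frac{\eps_H}{1+Mr_k}\Big\}.
\end{equation}
We first bound the cost of an iteration.

\begin{lemma}\label{cost}
Step 3 makes at most $Q$ oracle calls and solves fewer than $Q$ linear systems. Every chain of nested calls of $\mathcal C$ contains at most $j$ calls issued by Step C4.
\end{lemma}
\begin{proof}
Since $r_k\le1\le M$, \eqref{lam} gives $\lambda_k\ge\eps/(2M)$. Hence
\[
\|B_k\|\le K_H+M\lambda_k\le(3MK_H/\eps)\lambda_k\le\alpha^{-\ell/4}\lambda_k.
\]
The root call has $\nu\ge\lambda_k$. A call with parameter $a\le\alpha$ multiplies $\nu$ by at least $a^{-1/4}$ in both of its sub-calls. So the binary recursion tree has depth at most $\ell$.

After $i$ calls from Step C4 we have $a=\alpha^{(3/2)^i}$, and the next sub-call is a leaf if $(3/2)^i\ge\ell$. This proves the second claim. A leaf is determined by the set of depths at which its branch uses Step C4, so there are at most $(\ell+1)^j$ leaves. Each leaf makes one oracle call, and each internal node solves one system.
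\end{proof}

For the next two lemmas, fix $k$ and put $h=f\circ R_{x_k}$, $g=\nabla h$ and $A=\nabla^2h$. Let $\kappa,\nu_0>0$ satisfy
\begin{equation}\label{H}
\kappa\ge144M,\qquad\kappa\nu_0\ge36L,\qquad\mu(A(0))\le\nu_0/8,\qquad\kappa\|g(0)\|\le c_0\nu_0.
\end{equation}
By (A1), (A4) and Lemma \ref{change}, $h$ is $(8L,32M)$-regular on the ball $\|y\|\le1/\kappa$. A symmetric trilinear form satisfies $48\,T[u,v,w]=\sum\xi_1\xi_2\xi_3T[\xi_1u+\xi_2v+\xi_3w]^3$, summed over $\xi\in\{\pm1\}^3$. It follows that, on this ball and for unit $u,v,w$,
\begin{equation}\label{pol}
|D^3h[u,v,w]|\le\kappa\big(\nu_0+\mu(A)+\kappa\|g\|+\|Au\|+\|Av\|+\|Aw\|\big).
\end{equation}
On the same ball, (A3) and \eqref{chain} give
\[
\|\hat G-g\|\le\hat\delta_g:=2\delta_g,\qquad\|\hat H-A\|\le\hat\delta_H:=4\delta_H+M\delta_g.
\]
Write $\bar y:=(y,g(y))$ and $|(p,q)|_\nu:=\|p\|+\|q\|/\nu$. Then
\begin{equation}\label{norms}
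|\cdot|_{\nu'}\le|\cdot|_\nu\le(\nu'/\nu)\,|\cdot|_{\nu'}\qquad\text{for }\nu'\ge\nu.
\end{equation}
We call $y$ \emph{$\nu$-admissible} if $\kappa|\bar y|_\nu\le c_0$.

The gradient may be very large on the segment between two admissible points. The next lemma obtains Taylor estimates by integrating along a different curve.

\begin{lemma}\label{key}
Assume \eqref{H}. Let $\nu\ge\nu_0$, let $y,z$ be $\nu$-admissible, and put $D=|\bar z-\bar y|_\nu$. Then
\begin{enumerate}
\item[(i)] $A(y)\succeq-\frac\nu4I$;
\item[(ii)] $\big\|(A(y)+\nu I)^{-1}\big(g(z)-g(y)-A(y)(z-y)\big)\big\|\le13\kappa D^2$;
\item[(iii)] $\big|h(z)-h(y)-\frac12\langle g(y)+g(z),z-y\rangle\big|\le3\kappa\nu D^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\kappa D\le2c_0$. Suppose for now that (i) holds at $y$. For $\omega\in[0,1/\nu]$ put
\[
w=z-y+\omega(g(z)-g(y)),\qquad S(p)=(I+\omega A(p))^{-1},
\]
so that $\|w\|\le D$. On the open set $\Omega=\{p:\|p\|<1/\kappa,\ I+\omega A(p)\succ\frac12I\}$ we have
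\[
\|S\|\le2,\qquad\omega\|AS\|=\|I-S\|\le1,\qquad\omega\mu(A)\le\tfrac12.
\]
Let $\gamma=\gamma_\omega$ be the maximal solution in $\Omega$ of $\dot\gamma=S(\gamma)w$, $\gamma(0)=y$. For $t\le1$ in its domain, $\|\dot\gamma\|\le2D$ and $\omega\|\frac d{dt}g(\gamma)\|\le D$. Hence $\kappa\|\gamma\|\le5c_0$ and $\omega\kappa\|g(\gamma)\|\le3c_0$. For unit $u,v$,
\[
\Big\langle\frac{dS(\gamma)}{dt}u,v\Big\rangle=-\omega D^3h(\gamma)[Sw,Su,Sv].
\]
So \eqref{pol} and $\omega\nu_0\le1$ give
\begin{equation}\label{dS}
\Big\|\frac{dS(\gamma)}{dt}\Big\|\le\kappa D\big(8(1+\tfrac12+3c_0)+12\big)\le25\kappa D\le0.05.
\end{equation}
Since $\|S(y)\|\le4/3$, we get $\|S(\gamma)\|\le1.4$. Thus $\gamma$ stays in a compact subset of $\Omega$ and exists on $[0,1]$. The differential equation integrates to
\begin{equation}\label{aff}
\gamma(t)+\omega g(\gamma(t))=y+\omega g(y)+tw.
\end{equation}

We claim that $\gamma_\omega(1)=z$ for all $\omega\in[0,1/\nu]$. This holds for $\omega=0$. The set of $\omega$ for which it holds is closed, because $\gamma_\omega(1)$ is continuous in $\omega$. By \eqref{aff}, both $\gamma_\omega(1)$ and $z$ solve the equation
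\[
p+\omega g(p)=z+\omega g(z).
\]
If they coincide at $\omega_0$, then $I+\omega_0A(z)$ is invertible. By the implicit function theorem, the equation then has only one solution near $z$ for $\omega$ near $\omega_0$. So the set is also open, which proves the claim.

From now on take $\omega=1/\nu$. By \eqref{H}, the above applies to the pair $(0,y)$ in place of $(y,z)$, without assuming (i) at $y$. It gives $0\prec S(y)\preceq(\frac87+0.05)I\preceq\frac43I$. This proves (i), so the construction is valid for the pair $(y,z)$ as well.

By \eqref{dS}, $\|\ddot\gamma\|\le25\kappa D^2$, and hence $\|S(y)w-(z-y)\|\le13\kappa D^2$. The vector on the left is the one in (ii).

Finally, let $u=z-y$. By \eqref{aff}, $g(\gamma)=g(y)+\nu(tw-(\gamma-y))$. Therefore
\begin{align*}
h(z)-h(y)&=\langle g(y),u\rangle+\nu\int_0^1t\langle w,\dot\gamma\rangle\,dt-\frac\nu2\|u\|^2\\
&=\langle g(y),u\rangle+\frac\nu2\langle w-u,u\rangle+\frac\nu2\int_0^1t(1-t)\langle w,\ddot\gamma\rangle\,dt.
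\end{align*}
Here $\nu(w-u)=g(z)-g(y)$, and the last term is at most $\frac{25}{12}\kappa\nu D^3$ in absolute value. This is (iii).
\end{proof}

We now show that the corrector realizes both the predicted position and the predicted gradient.

\begin{lemma}\label{lift}
Assume \eqref{H}. Consider a call $\mathcal C(y,s,\nu,a)$ with $\nu\ge\nu_0$ and $a\le10^{-4}$, below which every chain contains at most $i$ calls from Step C4. Suppose that, for some $e>0$,
\begin{equation}\label{pre}
\begin{gathered}
|(s,\hat H(y)s)|_\nu\le e,\qquad\kappa e\le c_0a,\qquad\kappa(|\bar y|_\nu+2e)\le c_0,\\
\hat\delta_g+\hat\delta_He\le c_04^{-i}\nu ae.
\end{gathered}
\end{equation}
Then its output $z$ satisfies $|\bar z-(p,q)|_\nu\le ae$, with $p,q$ as in Step C1.
\end{lemma}
\begin{proof}
We use induction on the height of the recursion tree.

Suppose first that $\nu\ge\|B_k\|$, so that $z=p$. Let $\psi=\nu+\kappa\|g\|+\|A\|$. Then $\psi(0)\le(2+2c_0)\nu$, and $\|D^3h\|\le4\kappa\psi$ by \eqref{pol}. So $\psi$ grows at rate at most $5\kappa\psi$ along unit-speed rays. By Gronwall's inequality, $\psi\le3\nu$ on the ball of radius $c_0/\kappa$, which contains $y$ and $p$. Taylor's formula gives
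\[
\|g(p)-q\|\le6\kappa\nu e^2+\hat\delta_g+\hat\delta_He\le7c_0\nu ae,
\]
as required.

Now let $\nu<\|B_k\|$. By \eqref{norms}, the call in Step C2 satisfies \eqref{pre} with the same $e$ and $i$. The induction hypothesis and \eqref{norms} yield
\[
|\bar y'-(p,q)|_\nu\le\tfrac14\sqrt a\,e.
\]
Since $|(p,q)-\bar y|_\nu\le e+c_0ae$, we get $|\bar y'-\bar y|_\nu\le1.1e$. Thus $y'$ is $\nu$-admissible. Lemma \ref{key}(i) and $\hat\delta_H\le c_0a\nu$ give $\hat H(y')\succeq-\frac\nu3I$. Hence $\hat S=(I+\hat H(y')/\nu)^{-1}$ exists, with $\|\hat S\|\le\frac32$ and $\|I-\hat S\|\le1$. We have $s'=\hat Sb$, where $b=p-y'+(q-\hat G(y'))/\nu$ has norm at most $0.3\sqrt a\,e$. Consequently
\[
|(s',\hat H(y')s')|_\nu=\|\hat Sb\|+\|(I-\hat S)b\|\le\sqrt a\,e=:e'.
\]
The call in Step C4 has parameters $\nu'=\nu/(4a)$ and $a'=a^{3/2}$. They satisfy
\[
\kappa e'\le c_0a',\qquad|\bar y'|_{\nu'}+2e'\le|\bar y|_\nu+2e,\qquad\nu'a'e'=\tfrac14\nu ae.
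\]
So this call satisfies \eqref{pre} with $e'$ and $i-1$. Let $p'=y'+s'$ and $q'=\hat G(y')+\hat H(y')s'$. By induction and \eqref{norms},
\[
|\bar z-(p',q')|_\nu\le\tfrac14ae.
\]
In particular $|\bar z-\bar y|_\nu\le1.2e$, and $z$ is $\nu$-admissible.

Step C3 ensures that $\nu p'+q'=\nu p+q$. Hence $\rho:=z-p+(g(z)-q)/\nu$ satisfies $\|\rho\|\le ae/4$. We can write
\[
(A(y)+\nu I)(z-p)=\nu\rho-\big(g(y)+A(y)s-q\big)-\big(g(z)-g(y)-A(y)(z-y)\big),
\]
where the middle term has norm at most $c_0\nu ae$. Lemma \ref{key}(i) and (ii) give
\[
\|z-p\|\le\tfrac43(\tfrac14+c_0)ae+13\kappa(1.2e)^2\le0.36\,ae.
\]
Therefore $|\bar z-(p,q)|_\nu\le2\|z-p\|+\|\rho\|\le ae$.
\end{proof}

\begin{lemma}\label{succ}
Assume \eqref{acc}, and suppose that the algorithm does not stop at iteration $k$. If $r_k\ge r_*/2$, then $\lambda_kr_k^2\ge\tau/8$. If moreover $r_k\le r_*$, the iteration is successful.
\end{lemma}
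\begin{proof}
We omit the index $k$. By \eqref{lam}, $\lambda r^2\ge\min\{\eps_gr,\eps_Hr^2/(1+Mr)\}$. This expression increases with $r$ and is at least $\tau/8$ at $r=r_*/2$, which proves the first claim.

Now let $r_*/2\le r\le r_*$ and put $t=\|\eta\|/r$, so that $\sigma\|\eta\|=\lambda t$. A global minimizer of the cubic model satisfies $(B+\lambda tI)\eta=-G$ and $B+\lambda tI\succeq0$ \cite[Theorem 3.1]{CGT}. Since $B\succeq-\lambda I$ and $\|G\|\le\lambda r$, we have $t(t-1)\le1$, so $t\le2$. With $q=G+B\eta$,
\begin{equation}\label{model}
\|q\|=\lambda rt^2,\qquad\|B\eta\|\le5\lambda r,\qquad\tfrac12\langle G+q,\eta\rangle\le-\tfrac12\lambda r^2t^3.
\end{equation}

Choose
\[
e=3r,\qquad\nu_0=c_0\lambda/\alpha\ge10\lambda,\qquad\kappa=c_0\alpha/(3r).
\]
We check \eqref{H} and \eqref{pre} for the call in Step 3, with $i=j$ as allowed by Lemma \ref{cost}. From $Mr\le10^{-9}\alpha$ we get $\kappa\ge144M$. From $Lr^3\le10^{-9}\tau\le8\cdot10^{-9}\lambda r^2$ we get $36L\le c_0^2\lambda/(3r)=\kappa\nu_0$. By \eqref{acc} and $4^j\le16\ell^4$,
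\[
\hat\delta_g+\hat\delta_He\le12(\delta_g+r\delta_H)\le96\cdot10^{-9}\ell^{-4}\lambda r\le3c_0^24^{-j}\lambda r=c_04^{-j}\nu_0\alpha e.
\]
It follows that $\mu(A(0))\le\lambda+\hat\delta_H\le\nu_0/8$ and $\|g(0)\|/\nu_0\le r$. Finally, $|(\eta,B\eta)|_{\nu_0}\le2.5r$, $\kappa e=c_0\alpha$ and $7\kappa r\le c_0$. So all the conditions hold.

Lemma \ref{lift} gives $|\bar z-(\eta,q)|_{\nu_0}\le3\alpha r$. Hence
\[
\|z-\eta\|\le3\alpha r,\qquad\|g(z)-q\|\le3c_0\lambda r,\qquad|\bar z-\bar0|_{\nu_0}\le3r,
\]
and $z$ is $\nu_0$-admissible. By Lemma \ref{key}(iii) and \eqref{model},
\begin{align*}
f(x^+)-f(x)&\le\tfrac12\langle G+q,\eta\rangle+\tfrac12\|G+q\|\,\|z-\eta\|+\tfrac12(\delta_g+3c_0\lambda r)\|z\|+81\kappa\nu_0r^3\\
&\le\big(-\tfrac12t^3+6c_0\big)\lambda r^2.
\end{align*}
Also, $\|G^+\|\le2\|g(z)\|+\delta_g\le(2t^2+7c_0)\lambda r$ by \eqref{chain}. Thus \eqref{test} follows from
\[
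\frac{t^3}2-\frac{2t^2}5+\frac{\|G\|}{10\lambda r}\ge\frac1{20}+7.4c_0.
\]
If $\lambda=\|G\|/r$, the left side is at least $0.06$, because $t^3/2-2t^2/5\ge-0.04$ for $t\ge0$. Otherwise $\lambda=\mu(B)$. Then $B+\lambda tI\succeq0$ forces $t\ge1$, and the left side is at least $0.1$.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}[complexity of Algorithm \ref{alg}]\label{main}
Assume (A1)--(A4) and \eqref{acc}. Then Algorithm \ref{alg} returns a $(2\eps_g,2\eps_H)$-optimal point after at most
\begin{equation}\label{bound}
C\Delta\left(\frac{\sqrt L}{\eps_g^{3/2}}+\frac{L^2}{\eps_H^3}+\frac M{\alpha\eps_g}+\frac{M^2}{\alpha^2\eps_H}\right)+\log_2\frac2{r_*}
\end{equation}
iterations, where $C$ is an absolute constant. Each iteration uses one new value of $f$ and at most $Q=\exp(\OO(\log^2(\ell+1)))$ oracle calls.
\end{theorem}
\begin{proof}
We have $r_0\ge r_*$. By Lemma \ref{succ} and induction, $r_k\ge r_*/2$ for all $k$. Consider any number of completed iterations, of which $N_s$ are successful and $N_u$ are not. Each successful one lowers $\Phi_k$ by at least $\tau/160$. Since $f_{\min}\le\Phi_k\le f_{\min}+\Delta$, we get $N_s\le160\Delta/\tau$. Moreover $r_*/2\le r_02^{N_s-N_u}$, so
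\begin{equation}\label{N}
N_s+N_u\le320\Delta/\tau+\log_2(2/r_*).
\end{equation}
Insert the definition of $r_*$ into $1/\tau\le(\eps_gr_*)^{-1}+(\eps_Hr_*^2)^{-1}$. This produces the four terms of \eqref{bound} and the mixed term
\[
\frac L{\eps_g\eps_H}=\big(\sqrt L\,\eps_g^{-3/2}\big)^{2/3}\big(L^2\eps_H^{-3}\big)^{1/3},
\]
which is at most the sum of the first two. Condition \eqref{acc} implies $\delta_g\le\eps_g$ and $\delta_H\le\eps_H$, so the output is $(2\eps_g,2\eps_H)$-optimal. The cost per iteration is given by Lemma \ref{cost}.
\end{proof}

The choice $\alpha=10^{-4}$ gives the bound announced in Section 1. A smaller $\alpha$ makes the cost per iteration constant.

\begin{corollary}\label{cor1}
In Theorem \ref{main}, let $\alpha=10^{-4}\eps^{1/4}$, and suppose that $MK_H\le\eps^{-m}$. Then the total number of oracle calls is at most a constant depending only on $m$ times
\[
\Delta\big(\sqrt L\,\eps_g^{-3/2}+L^2\eps_H^{-3}+M\eps^{-5/4}+M^2\eps^{-1}\big)+\log(2/r_*).
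\]
Condition \eqref{acc} holds if $L>0$, $\delta_g\le c\,\eps$ and $\delta_H\le c\sqrt\eps$, for some $c=c(L,M,m)>0$.
\end{corollary}
\begin{proof}
Here $\ell\le16m+17$, so $Q$ is bounded in terms of $m$. Substituting $\alpha$ into \eqref{bound} gives the first claim. For fixed $L>0$ and $M$ we have $r_*=\Theta(\sqrt\eps)$ and $\tau=\Theta(\eps^{3/2})$, which gives the second.
\end{proof}

For $\eps_H=\sqrt{\eps_g}$, the permitted errors are of orders $\eps_g$ and $\sqrt{\eps_g}$, compared with $\eps_g^2$ and $\eps_g$ in \cite{LW}. Since the algorithm does not use $L$ or $M$, we may also optimize over all valid pairs.

\begin{corollary}\label{cor2}
Assume (A2)--(A4), and let $\alpha=10^{-4}$. Suppose that there are $\Lambda>0$ and $\vartheta\in(0,1]$ such that, for all $x$ and all unit $u$,
\[
|\nabla^3f(x)[u]^3|\le\Lambda\big(\|\Hess f(x)[u]\|+\mu(\Hess f(x))+\|\grad f(x)\|\big)^\vartheta.
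\]
Put $b=\min\{\eps_g^{1/(2-\vartheta)},\eps_H\}$. There is $c>0$, independent of the tolerances, with the following property. If $\delta_gb^{\vartheta-2}+\delta_Hb^{-1}\le c\log^{-4}(2/\eps)$, then the algorithm returns a $(2\eps_g,2\eps_H)$-optimal point within
\[
\OO\Big(\max\Big\{\eps_g^{-\frac{3-2\vartheta}{2-\vartheta}},\ \eps_H^{-(3-2\vartheta)}\Big\}\Big)
\]
iterations, each with $\eps^{-o(1)}$ oracle calls.
\end{corollary}
\begin{proof}
Let $M_0$ be the constant in (A4). Since $t^\vartheta\le b^\vartheta+b^{\vartheta-1}t$ for $t\ge0$, (A1) and (A4) hold with $L=\Lambda b^\vartheta$ and $M=\max\{M_0,\Lambda b^{\vartheta-1}\}$. Then $r_*=\Theta(b^{1-\vartheta})$, $\tau=\Theta(b^{3-2\vartheta})$ and $\ell=\OO(\log(2/\eps))$. So \eqref{acc} holds for small $c$, and \eqref{N} gives the bound.
\end{proof}

Neither of the terms of \eqref{bound} that involve $\eps_g$ can be improved.

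\begin{proposition}
There is an absolute $c>0$ with the following property. For all $L\ge0$, $M\ge1$, $\Delta_0>0$, $\eps_g>0$ and every deterministic algorithm using exact derivatives of all orders, there is an everywhere $(L,M)$-regular $f$ on some Euclidean space, with $f(0)-\inf f\le\Delta_0$, on which the algorithm needs at least
\[
\big\lfloor c\Delta_0(\sqrt L\,\eps_g^{-3/2}+M\eps_g^{-1})\big\rfloor
\]
queries to reach $\|\nabla f\|\le\eps_g$.
\end{proposition}
\begin{proof}
It suffices to obtain each term separately. The first is the lower bound of Carmon et al.\ \cite{CDHS} for smooth functions with $L$-Lipschitz Hessian.

For the second we modify their example. A smooth function on $\mathbb R^T$ is a \emph{zero-chain} if, at points supported on the first $i-1$ coordinates, all its derivatives involve only the first $i$ coordinates. We use two facts from \cite{CDHS}.
\begin{enumerate}
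\item[(a)] For any zero-chain $f$ and any deterministic algorithm, there is a matrix $U$ with orthonormal columns such that the first $T$ queries $x$ to $f(U^\top\cdot)$ satisfy $(U^\top x)_T=0$.
\item[(b)] Their explicit zero-chain $F_0$ satisfies $|F_0|\le12T$, $\|\nabla F_0\|\le23\sqrt T$ and $\partial_TF_0\le0$. Its second and third derivatives are bounded by absolute constants, and $\|\nabla F_0(x)\|\ge1$ whenever $|x_T|<1$.
\end{enumerate}
Fix a smooth $\chi$ that vanishes on $[-\frac12,\frac12]$, with $0\le\chi'\le1$ and $\chi'=1$ outside $(-1,1)$. Then $F=F_0-\chi(x_T)$ is a zero-chain with $1\le\|\nabla F\|\le24\sqrt T$ everywhere. Let $\psi(t)=1/(1+\exp(-t))$, so that $|\psi''|,|\psi'''|\le\psi'$, and put
\[
f(x)=\Delta_0\,\psi\big(F(x/\rho)/T\big).
\]
This is a zero-chain with values in $(0,\Delta_0)$. The chain rule gives, for an absolute $C_1$,
\[
\|D^3f\|\le C_1\Delta_0\psi'/(T\rho^3)\le C_1\rho^{-2}\|\nabla f\|.
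\]
With $\rho=\sqrt{C_1}/M$, the function $f(U^\top\cdot)$ is therefore $(0,M)$-regular. At points with $x_T=0$ we have $\|\nabla f\|\ge\psi'(12)\Delta_0/(\rho T)$. This exceeds $\eps_g$ for all $T\le c\Delta_0M/\eps_g$ when $c$ is small, and (a) completes the proof.
\end{proof}

\section{Application and comparison}

We first compare Algorithm \ref{alg} with uncorrected methods on \eqref{rosen}, for $\beta\ge1$ and $x_0=0$. Write $c=b-a^2$. For a direction $\eta=(s,t)$ put $v=t-2as$. Then $D^3f_\beta[\eta]^3=-6\beta vs^2$, while the second component of $\nabla^2f_\beta\,\eta$ is $\beta v$. Hence $f_\beta$ is $(0,6)$-regular everywhere.

Here $\Delta\le1$ and $K_H=\OO(\beta)$. By Theorem \ref{main}, the number of iterations is bounded independently of $\beta$, and for fixed tolerances the algorithm makes $\exp(\OO((\log\log\beta)^2))$ oracle calls. In contrast, the next result applies to every run of the algorithm of \cite{LW} under the assumptions made there. It also applies to monotone trust-region methods.

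\begin{proposition}\label{slow}
Let $x_0=0$ and $x_{k+1}=x_k+\eta_k$, with $f_\beta(x_{k+1})\le f_\beta(x_k)$ and $\langle G_k,\eta_k\rangle+\frac12\langle H_k\eta_k,\eta_k\rangle\le0$. Suppose that $\|G_k-\nabla f_\beta(x_k)\|\le1$ and $\|(H_k-\nabla^2f_\beta(x_k))\eta_k\|\le\|\eta_k\|$. Then $\|\nabla f_\beta(x_k)\|>1/3$ for all $k\le\beta^{1/4}/8$.
\end{proposition}
\begin{proof}
Let $\omega=\beta^{-1/2}$. Since $f_\beta\le1/2$ at all iterates, they satisfy $0\le a\le2$ and $|c|\le\omega$. Thus $\|\eta_k\|^2\le40$, and the exact quadratic Taylor model increases by at most $27$ along $\eta_k=(s,t)$:
\[
(a-1)s+\tfrac12s^2+\tfrac\beta2\big((c+v)^2-c^2-2cs^2\big)\le27.
\]
The first two terms sum to at least $-1/2$. Also $c+v=c_++s^2$, where $c_+$ is the value of $c$ at $x_{k+1}$. Hence $s^4-4\omega s^2\le56\omega^2$, which gives $|s|\le4\beta^{-1/4}$. So $a\le1/2$ at $x_k$ for $k\le\beta^{1/4}/8$. At such points, the identity $\partial_af_\beta+2a\,\partial_bf_\beta=a-1$ yields $\|\nabla f_\beta\|\ge1/(2\sqrt2)>1/3$.
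\end{proof}

We turn to joint diagonalization, the application in \cite{KM,LW}. As in the experiments of \cite{LW}, we take the square Stiefel manifold $\{U\in\mathbb R^{d\times d}:U^\top U=I\}$ with the Frobenius metric. Up to an additive constant, the objective is
\[
F_C(U)=\frac1n\sum_{i=1}^n\|\mathrm{off}(U^\top C_iU)\|_F^2,
\]
where $\mathrm{off}$ sets the diagonal to zero. In source separation the data have the form $C_i=D_i+E_i$, with commuting symmetric matrices $D_i$ and noise $E_i$. Let $Z=\{F_D=0\}$ be the set of joint diagonalizers of the $D_i$, and put
\[
\varsigma=\frac1n\sum_{i=1}^n\|E_i\|_F\big(\|D_i\|_F+\|E_i\|_F\big).
\]

\begin{proposition}\label{jd}
There are $\rho_d,M_d>0$, depending only on $d$, such that $F_C$ is $(M_d\varsigma,M_d)$-regular within distance $\rho_d$ of $Z$.
\end{proposition}
\begin{proof}
Below, $\lesssim$ hides factors that depend only on $d$. Fix $V\in Z$ and write $V^\top D_iV=\mathrm{diag}(\theta_{i1},\dots,\theta_{id})$. Set $w_{ab}=\frac1n\sum_i(\theta_{ia}-\theta_{ib})^2$. For skew-symmetric $X$, let $O=\exp X$ and $WX=(w_{ab}X_{ab})$. Orthogonality of $O$ gives
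\[
h(X):=F_D(VO)=\sum_{a<b}w_{ab}\sum_mO_{am}^2O_{bm}^2=\langle WX,X\rangle+\sum_{a<b}w_{ab}\psi_{ab}(X),
\]
where $\psi_{ab}=\sum_m(O_{am}O_{bm})^2-2X_{ab}^2$ vanishes to third order at $0$.

Fix a pair with $w_{ab}>0$, and write $\psi=\psi_{ab}$. Let $P$ be the component of $a$ in the graph whose edges are the pairs $(p,q)$ with $w_{pq}<w_{ab}/d^2$. As $\sqrt w$ satisfies the triangle inequality, $b\notin P$. Let $\Pi$ be the projection that keeps the entries with exactly one index in $P$. Then
\[
w_{ab}\|\Pi X\|\le d^2\|WX\|.
\]
If $\Pi X=0$, then $O$ is block diagonal, so $X_{ab}$ and all products $O_{am}O_{bm}$ vanish. Hence $\nabla\psi=0$ on $\ker\Pi$. Consequently $\nabla^2\psi(X_0)Y_0=0$ and $D^3\psi(X_0)[Y_0]^3=0$ for $X_0,Y_0\in\ker\Pi$.

Let $\|X\|\le1=\|Y\|$, and compare with $X_0=X-\Pi X$ and $Y_0=Y-\Pi Y$. Using $\|\nabla^2\psi(X)\|\lesssim\|X\|$, we get
\begin{gather*}
\|\nabla\psi(X)\|\lesssim\|X\|\|\Pi X\|,\qquad\|\nabla^2\psi(X)Y\|\lesssim\|X\|\|\Pi Y\|+\|\Pi X\|,\\
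|D^3\psi(X)[Y]^3|\lesssim\|\Pi Y\|+\|\Pi X\|.
\end{gather*}
Multiplying by $w_{ab}$ and summing over pairs gives
\begin{gather*}
\|\nabla h-2WX\|\lesssim\|X\|\|WX\|,\qquad\|\nabla^2h\,Y-2WY\|\lesssim\|X\|\|WY\|+\|WX\|,\\
|D^3h[Y]^3|\lesssim\|WY\|+\|WX\|.
\end{gather*}
When $\|X\|$ is below a constant depending on $d$, the first two estimates imply $\|WX\|\le\|\nabla h\|$ and $\|WY\|\lesssim\|\nabla^2h\,Y\|+\|\nabla h\|$. So $h$ is $(0,M)$-regular there, with $M\lesssim1$.

Apply Lemma \ref{change} to the local inverse of $X\mapsto V\exp X$. It transfers this property to $F_D$ near $V$, uniformly in $V$, because left multiplication is an isometry. Finally, the first three derivatives of $F_C-F_D$ are $\lesssim\varsigma$, and Remark \ref{rem1}(ii) completes the proof.
\end{proof}

To apply Theorem \ref{main}, suppose that some $w_{ab}$ is positive, and let $w_*$ be the smallest positive one. Then
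\[
F_D(VO)\ge w_*\sum_{a<b:\,w_{ab}>0}\ \sum_mO_{am}^2O_{bm}^2
\]
for every orthogonal $O$. The sum on the right is one of finitely many continuous functions of $O$, and it vanishes exactly when $VO\in Z$. By compactness there is $c_d>0$ such that the condition
\[
F_C(U_0)+\alpha\|G_0\|+\varsigma\le c_dw_*
\]
places $\mathcal L$ within distance $\rho_d/2$ of $Z$.

For such a starting point, (A1) and (A4) hold with $L=M_d\varsigma$ and with $M$ depending only on $d$ and the retraction, which may be the QR retraction. The leading part of \eqref{bound} is then
\[
\OO_d\big(\Delta(\sqrt\varsigma\,\eps_g^{-3/2}+\varsigma^2\eps_H^{-3})\big).
\]
It tends to zero with the noise, even if the joint eigenvalues are repeated or spread over many scales. The constant $L_H$ in \eqref{old} does not tend to zero with the noise.

\end{document}
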